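# A short proof of corrected existence theorems for vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Ansari, Farajzadeh and Schaible stated two main existence theorems for pseudomonotone, upper sign continuous vector variational inequalities with moving cones. We show by counterexamples that both are false as printed, and derive corrected versions from one application of Brouwer's fixed point theorem. The first theorem holds once its coercivity condition is imposed on the closures of the Minty sets. The second holds as printed in finite dimensions. In infinite dimensions it holds if the Minty sets are transfer closed-valued and the compact sets in its coercivity condition lie in a single compact set; neither addition can be omitted. The corrected second theorem also solves the associated complementarity problem.

**Keywords** Vector variational inequalities · Vector $F$-complementarity problems · Pseudomonotonicity · Upper sign continuity · Brouwer's theorem · Counterexamples

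## 1 Introduction

Chen [4] studied variational inequalities for operators of the form $x\mapsto A(x,x)$, where $A$ is monotone in one argument and completely continuous in the other. Kassay and Kolumbán [10] treated a pseudomonotone version, and Fang and Huang [7] a vector version with a fixed cone. Ansari, Farajzadeh and Schaible [1] allowed the cone to move and replaced hemicontinuity by a vector form of the upper sign continuity of Hadjisavvas [8]. Khan and Suhel [11] studied variational-like inequalities along the same lines.

Let $X$ and $Y$ be real topological vector spaces, and let $K\subseteq X$ be nonempty and convex. For each $x\in K$, let $C(x)\ne Y$ be a convex cone in $Y$ with nonempty interior. Let $F:K\to Y$ and $A:K\times K\to L(X,Y)$, where $L(X,Y)$ is the space of continuous linear maps. The generalized Stampacchia problem (GSVVIP) asks for $x\in K$ with
$$\langle A(x,x),y-x\rangle+F(y)-F(x)\notin-\operatorname{int}C(x)\qquad\forall y\in K.$$
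When $A(w,z)=T(z)$ does not depend on $w$, the problem is called SVVIP. When $K$ is a cone, the complementarity problem (GVCP) asks for $x\in K$ with
$$\langle A(x,x),x\rangle+F(x)\notin\operatorname{int}C(x),\qquad \langle A(x,x),y\rangle+F(y)\notin-\operatorname{int}C(x)\quad\forall y\in K.$$

The main results of [1] are its Theorem 2, on SVVIP, and its Theorem 4, on GSVVIP. **Neither can be proved at its printed strength, because both are false.** Example 1 refutes the first. Examples 2 and 3 refute the second, and Example 2 also refutes [1, Theorem 5], on GVCP. We therefore prove corrected statements, whose extra hypotheses supply the closedness and compactness that the printed proofs use without justification.

The argument for GSVVIP in [1] has four stages. It freezes the first argument of $A$ and solves a finite-dimensional problem by Fan's theorem [6]. It shows that the solution map is convex-valued and upper semicontinuous. It applies Dobrowolski's fixed point theorem to that map. Finally, it passes to a limit over subspaces.

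We never freeze the first argument. The sets defined by $\langle A(x,y),y-x\rangle+F(y)-F(x)\notin-\operatorname{int}C(x)$ already have the Knaster–Kuratowski–Mazurkiewicz (KKM) property, so one argument handles both problems. The solution map and the set-valued fixed point theorem disappear, together with two hypotheses: metrizability, and convexity of the graph of $x\mapsto Y\setminus(-\operatorname{int}C(x))$. For SVVIP alone the saving is smaller, and consists in replacing Fan's noncompact theorem by a few lines from Brouwer's.

The ingredients are classical. The passage along a segment in Lemma 1 is Minty's device [13], in the form used in [1, 8]. The fixed point step is the usual proof of the KKM lemma [2, 12]; the version with distance functions appears, for instance, in [5, Proposition 3.1]. Our coercivity condition is of the type used by Chang [3] and Park [14].

Section 2 gives the definitions and the two printed statements. Section 3 contains the common proof and treats SVVIP. Section 4 treats GSVVIP and GVCP.

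## 2 Preliminaries

Put $N(x)=-\operatorname{int}C(x)$, $W(x)=Y\setminus N(x)$ and $P=\bigcap_{x\in K}C(x)$. The set $N(x)$ is convex and stable under multiplication by positive numbers, and
$$0\notin N(x),\qquad N(x)-P\subseteq N(x).\tag{1}$$
We give $L(X,Y)$ the topology of pointwise convergence.

**Definition 1** The map $F$ is *$P$-convex* if $(1-t)F(x)+tF(y)-F((1-t)x+ty)\in P$ for all $x,y\in K$ and $t\in[0,1]$.

By induction, $\sum_j\lambda_jF(y_j)-F(\sum_j\lambda_jy_j)\in P$ for every convex combination.

**Definition 2** [1] Let $x\in K$. With respect to $F$, a map $T:K\to L(X,Y)$ is

(i) *$C_x$-pseudomonotone* if, for every $y\in K$,
$$\langle T(y),y-x\rangle+F(y)-F(x)\in N(x)\ \Rightarrow\ \langle T(x),y-x\rangle+F(y)-F(x)\in N(x);$$

(ii) *$C_x$-upper sign continuous* if, whenever $y\in K$ and $\langle T(x),y-x\rangle+F(y)-F(x)\in N(x)$, there is $t\in\,]0,1[$ with
$$\langle T(x+t(y-x)),y-x\rangle+F(y)-F(x)\in N(x).$$

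These are the contrapositives of the conditions in [1].

**Standing assumptions.** Throughout the paper, $F$ is $P$-convex, and $A(w,\cdot)$ is $C_x$-pseudomonotone and $C_x$-upper sign continuous with respect to $F$ for all $w,x\in K$.

In [1] the cone $P$ is also assumed to have interior points, and for SVVIP each $C(x)$ is closed. Our proofs need neither condition, and our counterexamples satisfy both.

Write
$$s(x,y)=\langle A(x,x),y-x\rangle+F(y)-F(x),$$
$$m(x,y)=\langle A(x,y),y-x\rangle+F(y)-F(x).$$
The solution set and the *Minty sets* are
$$S=\{x\in K:s(x,y)\notin N(x)\ \ \forall y\in K\},\qquad \Gamma(y)=\{x\in K:m(x,y)\notin N(x)\}.$$
Since $m(y,y)=0$, we have $y\in\Gamma(y)$.

**Definition 3** [15] The map $\Gamma$ is *transfer closed-valued* if $\bigcap_{y\in K}\operatorname{cl}_K\Gamma(y)=\bigcap_{y\in K}\Gamma(y)$.

For a finite-dimensional subspace $M\subseteq X$, put $K_M=K\cap M$. Under the standing assumptions, the two printed results read as follows.

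**Statement A** [1, Theorem 2] Let $A(w,z)=T(z)$, and suppose that:

- (A1) $\Gamma$ is transfer closed-valued;
- (A2) there are a compact set $B\subseteq K$ and a compact convex set $D\subseteq K$ with $\bigcap_{y\in D}\Gamma(y)\subseteq B$.

Then $S$ is nonempty and compact.

**Statement B** [1, Theorem 4] Let $X$ be metrizable, $K$ closed, and the graph of $W$ convex. Suppose that:

- (B1) $F$ is continuous, the graph of $W$ is closed, and $A(\cdot,z)$ is continuous on every $K_M$ for every $z\in K$;
- (B2) whenever $K_M\neq\emptyset$, there are a compact set $B_M\subseteq K_M$ and a compact convex set $D_M\subseteq K_M$ such that, for all $w\in K_M$ and $x\in K_M\setminus B_M$, some $y\in D_M$ satisfies $\langle A(w,x),y-x\rangle+F(y)-F(x)\in N(x)$.

Then $S$ is nonempty.

The only existence theorem we quote is Brouwer's.

**Theorem 1** (see [12]) *Every continuous map of the simplex $\Delta=\{\lambda\in\mathbb R^n:\lambda_j\ge0,\ \sum_j\lambda_j=1\}$ into itself has a fixed point.*

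## 3 Existence of solutions of SVVIP

The first argument of $A$ causes no extra work, so we keep it in the next two results.

**Lemma 1** *Let $x\in K$.*

*(a) If $y_1,\dots,y_n\in K$ and $x\notin\Gamma(y_j)$ for every $j$, then $x\notin\operatorname{co}\{y_1,\dots,y_n\}$.*

*(b) If $y\in K$ and $s(x,y)\in N(x)$, then $x\notin\Gamma(z)$ for some $z$ on the segment $[x,y]$.*

*Moreover, $S=\bigcap_{y\in K}\Gamma(y)$.*

*Proof* (a) Pseudomonotonicity of $A(x,\cdot)$ gives $s(x,y_j)\in N(x)$. If $x=\sum_j\lambda_jy_j$ were a convex combination, then
$$\sum_j\lambda_js(x,y_j)=\sum_j\lambda_jF(y_j)-F(x)$$
would belong to both $N(x)$ and $P$. This contradicts (1).

(b) Upper sign continuity of $A(x,\cdot)$ gives $z=x+t(y-x)$, with $0<t<1$, such that $v=\langle A(x,z),y-x\rangle+F(y)-F(x)\in N(x)$. Then
$$m(x,z)=tv-\big[(1-t)F(x)+tF(y)-F(z)\big]\in N(x)-P\subseteq N(x).$$

Finally, $S\subseteq\bigcap_y\Gamma(y)$ by pseudomonotonicity, and (b) gives the reverse inclusion. □

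For $L\subseteq K$, let $\Gamma_L(y)$ denote the closure of $\Gamma(y)\cap L$ in $L$.

**Theorem 2** *Let $\Gamma$ be transfer closed-valued. Suppose there is a compact set $B\subseteq K$ such that every nonempty finite set $E\subseteq K$ lies in a compact convex set $L\subseteq K$ with*
$$\bigcap_{y\in L}\Gamma_L(y)\subseteq B.\tag{2}$$
*Then $S$ is nonempty and compact.*

*Proof* By Lemma 1, $S=\bigcap_{y\in K}\operatorname{cl}_K\Gamma(y)$, so $S$ is closed in $K$. Taking $E=\{x\}$ for $x\in S$ shows that $S\subseteq B$. Hence $S$ is compact.

Suppose that $S=\emptyset$. Since $B$ is compact, it misses $\bigcap_{y\in E}\operatorname{cl}_K\Gamma(y)$ for some nonempty finite set $E$. For the corresponding $L$, condition (2) forces $\bigcap_{y\in L}\Gamma_L(y)=\emptyset$. Since $L$ is compact, there are $y_1,\dots,y_n\in L$ with $\bigcap_j\Gamma_L(y_j)=\emptyset$.

Define $p:\Delta\to L$ by $p(\lambda)=\sum_j\lambda_jy_j$. The set $p^{-1}(\Gamma_L(y_j))$ is closed and contains the $j$th vertex of $\Delta$. Let $d_j(\lambda)$ be the Euclidean distance from $\lambda$ to this set. The functions $d_j$ have no common zero, so
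$$\lambda\mapsto\frac{(d_1(\lambda),\dots,d_n(\lambda))}{d_1(\lambda)+\dots+d_n(\lambda)}$$
maps $\Delta$ continuously into itself. Let $\lambda$ be a fixed point, and put $x=p(\lambda)$. If $\lambda_j>0$, then $d_j(\lambda)>0$, and so $x\notin\Gamma(y_j)$. But $x\in\operatorname{co}\{y_j:\lambda_j>0\}$, contrary to Lemma 1(a). □

The corrected Statement A follows at once.

**Theorem 3** *Let $A(w,z)=T(z)$. Assume (A1), and suppose there are a compact set $B\subseteq K$ and a compact convex set $D\subseteq K$ with*
$$\bigcap_{y\in D}\operatorname{cl}_K\Gamma(y)\subseteq B.\tag{3}$$
*Then the solution set of SVVIP is nonempty and compact.*

*Proof* Apply Theorem 2 with $L=\operatorname{co}(D\cup E)$. This set is compact: for $D\neq\emptyset$ it is a continuous image of the product of $D$ and a simplex. Condition (3) implies (2). □

*Remark 1* Statement A is therefore true as printed in each of the following cases.

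(a) The sets $\Gamma(y)$, $y\in D$, are closed in $K$. This holds, for instance, if $F$ is continuous and $W$ has closed graph.

(b) The set $K$ is compact. Take $B=K$ in (3).

(c) The set $D$ is a single point and $X$ is Hausdorff. Then $B$ is closed, so (A2) implies (3).

The proof in [1] passes from $\operatorname{cl}_K\bigcap_{y\in D}\Gamma(y)\subseteq B$ to the compactness of $\bigcap_{y\in D}\operatorname{cl}_K\Gamma(y)$. Condition (A1) does not justify this step, since it concerns the intersection over all of $K$. Statement A already fails when $D$ is a segment in the plane.

*Example 1* Let $X=K=\mathbb R^2$, $Y=\mathbb R^3$, $F=0$ and $\langle T(x),u\rangle=(u_1,u_2,0)$. Put $\varepsilon(x)=1/(1+|x_1|)$. Let $\sigma(x)=1$ if $x_2\ge0$, and $\sigma(x)=-1$ otherwise. Define
$$C(x)=\{v\in\mathbb R^3:\varepsilon(x)v_1+\sigma(x)v_2+v_3\ge0\}.$$
Each $C(x)$ is a closed half-space. The cone $P$ has interior points, since it contains $\{v:v_3\ge|v_1|+|v_2|\}$. The standing assumptions hold because $T$ is constant and $F=0$. We have
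$$x\notin\Gamma(y)\iff\varepsilon(x)(y_1-x_1)+\sigma(x)y_2-|x_2|<0.\tag{4}$$

By (4), $\Gamma((a,0))\subseteq\{x:x_1\le a\}$ for every real $a$. Thus $\bigcap_{y\in K}\operatorname{cl}_K\Gamma(y)=\emptyset$, which shows both that (A1) holds and that $S=\emptyset$.

Now let $D=\{0\}\times[-1,1]$. For any $x$, the point $y=(0,-\sigma(x))\in D$ makes the expression in (4) equal to $-\varepsilon(x)x_1-1-|x_2|$, which is negative. Hence $\bigcap_{y\in D}\Gamma(y)=\emptyset$, and (A2) holds with $B=\{0\}$. So Statement A is false.

This example uses a moving cone. We do not decide whether Statement A holds as printed when $C$ is constant.

## 4 Existence of solutions of GSVVIP

The next result is the corrected Statement B. It does not require $X$ to be metrizable, $K$ to be closed, or the graph of $W$ to be convex.

**Theorem 4** *Let $X$ be Hausdorff, and assume (B1) and (B2). Suppose also that one of the following holds:*

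*(a) $X$ is finite-dimensional;*

*(b) $\Gamma$ is transfer closed-valued, and all the sets $B_M$ lie in one compact set $B\subseteq K$.*

*Then the solution set of GSVVIP is nonempty and compact.*

*Proof* Let $y\in K_M$. Expanding $y-x$ in a basis of $M$ and using (B1), we see that $x\mapsto m(x,y)$ is continuous on $K_M$. Since $W$ has closed graph, $\Gamma(y)\cap K_M$ is closed in $K_M$. In particular, $\Gamma$ is closed-valued in case (a), where we put $B=B_X$.

It remains to check (2). Given $E$, take $M=X$ in case (a) and $M=\operatorname{span}E$ in case (b). Let $L=\operatorname{co}(D_M\cup E)$, a compact convex subset of $K_M$. Then $\Gamma_L(z)=\Gamma(z)\cap L$ for every $z\in L$. If $x\in L\setminus B$, then (B2) with $w=x$ gives $y\in D_M$ with $s(x,y)\in N(x)$. By Lemma 1(b), $x\notin\Gamma(z)$ for some $z\in[x,y]\subseteq L$. Thus (2) holds, and Theorem 2 applies. □

*Remark 2* A tool as strong as Brouwer's theorem is needed here. Let $g$ be a continuous self-map of a nonempty compact convex set $K\subseteq\mathbb R^n$. Take $Y=\mathbb R$, $C(x)=[0,\infty)$, $F=0$, $A(w,z)=w-g(w)$ and $B_M=K_M$. Theorem 4(a) gives a solution $x$, and the choice $y=g(x)$ yields $g(x)=x$.

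The passage to the complementarity problem is the one in [1]; we include it for completeness.

**Theorem 5** *In addition to the hypotheses of Theorem 4, let $K$ be a closed convex cone and let $F(x/2)=F(x)/2$ for all $x\in K$. Then GVCP has a solution.*

*Proof* Take $x\in S$. Since $F(0)=0$, the relation $s(x,0)\notin N(x)$ is the first condition of GVCP. For $y\in K$, convexity at the midpoint of $x$ and $y$ gives $q=F(x)+F(y)-F(x+y)\in P$. If $\langle A(x,x),y\rangle+F(y)$ belonged to $N(x)$, then by (1) so would
$$s(x,x+y)=\langle A(x,x),y\rangle+F(y)-q.$$
This is impossible, since $x\in S$. □

The proof in [1] treats the set $\bigcap_{y\in K_M}\Gamma(y)$ as a closed subset of $B_M$. The hypotheses give this only for its intersection with $M$. The last two examples show that Statement B is false and that neither half of Theorem 4(b) can be omitted. In both, $X=\ell^2$, $Y=\mathbb R$, $C(x)=[0,\infty)$ and $F=0$, so the graph of $W$ is closed and convex.

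*Example 2* Let $K=\{x\in\ell^2:x_n\ge0\ \forall n\}$ and
$$\langle A(w,z),u\rangle=\sum_{n\ge1}\frac{(z_n-1)u_n}{n}.$$
This operator is independent of $w$, and is monotone and norm continuous in $z$. Hence the standing assumptions and (B1) hold, and every $\Gamma(y)$ is closed.

The quadratic form $\sum_n x_n^2/n$ is positive definite on each finite-dimensional subspace $M$. Therefore
$$B_M=\Big\{x\in K_M:\sum_n x_n^2/n\le\sum_n x_n/n\Big\}$$
is compact. For $x\in K_M\setminus B_M$ we have $\langle A(w,x),0-x\rangle<0$, so (B2) holds with $D_M=\{0\}$.

Let $e_n$ be the $n$th unit vector. For every $x\in K$,
$$s(x,x+e_n)=\langle A(x,x),e_n\rangle=\frac{x_n-1}{n}<0$$
for all large $n$. Thus neither GSVVIP nor GVCP has a solution. This refutes Statement B and [1, Theorem 5], and shows that the common compact set in Theorem 4(b) cannot be omitted.

*Example 3* Let $U$ be the closed unit ball of $\ell^2$, and define $J$ by $(Ju)_n=u_n/n$. The set $K=J(U)$ is convex. It is also compact, being a closed subset of $\{x:|x_n|\le1/n\ \forall n\}$.

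We use a standard variant of Kakutani's example [9]:
$$k(u)=\big(\sqrt{1-\|u\|^2},u_1,u_2,\dots\big).$$
This is a continuous self-map of $U$. It has no fixed point, since a fixed point would have norm $1$, hence first coordinate $0$, and hence all coordinates $0$. So $g=J\circ k\circ J^{-1}:K\to K$ has no fixed point either. The map $g$ is continuous on every $K_M$, because $J^{-1}$ is linear on the finite-dimensional space $M\cap J(\ell^2)$.

Put $A(w,z)=w-g(w)$, acting through the inner product. Each $A(w,\cdot)$ is constant, so the standing assumptions hold, and (B1) holds by the continuity just noted. Condition (B2) holds with $B_M=K_M$ and any one-point set $D_M\subseteq K_M$. All the sets $B_M$ lie in the compact set $K$. Nevertheless,
$$s(x,g(x))=-\|x-g(x)\|^2<0\qquad\forall x\in K,$$
so $S=\emptyset$. Thus Statement B fails even for compact $K$, and transfer closedness cannot be omitted from Theorem 4(b).

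## References

1. Ansari, Q.H., Farajzadeh, A.P., Schaible, S.: Existence of solutions of vector variational inequalities and vector complementarity problems. J. Glob. Optim. **45**, 297–307 (2009)
2. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
3. Chang, S.-Y.: A generalization of KKM principle and its applications. Soochow J. Math. **15**, 7–17 (1989)
4. Chen, Y.Q.: On the semi-monotone operator theory and applications. J. Math. Anal. Appl. **231**, 177–192 (1999)
5. Cotrina, J., Svensson, A.: Finite intersection property for bifunctions and existence for quasi-equilibrium problems. arXiv:2002.04769 (2020)
6. Fan, K.: Some properties of convex sets related to fixed point theorems. Math. Ann. **266**, 519–537 (1984)
7. Fang, Y.P., Huang, N.J.: The vector F-complementarity problems with demipseudomonotone mappings in Banach spaces. Appl. Math. Lett. **16**, 1019–1024 (2003)
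8. Hadjisavvas, N.: Continuity and maximality properties of pseudomonotone operators. J. Convex Anal. **10**, 459–469 (2003)
9. Kakutani, S.: Topological properties of the unit sphere of a Hilbert space. Proc. Imp. Acad. Tokyo **19**, 269–271 (1943)
10. Kassay, G., Kolumbán, J.: Variational inequalities given by semi-pseudomonotone mappings. Nonlinear Anal. Forum **5**, 35–50 (2000)
11. Khan, S.A., Suhel, F.: Existence of solutions of mixed vector variational-like inequalities. Bull. Math. Anal. Appl. **3**(2), 102–109 (2011)
12. Knaster, B., Kuratowski, C., Mazurkiewicz, S.: Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. Fund. Math. **14**, 132–137 (1929)
13. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
14. Park, S.: Generalizations of Ky Fan's matching theorems and their applications, II. J. Korean Math. Soc. **28**, 275–283 (1991)
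15. Zhou, J., Tian, G.: Transfer method for characterizing the existence of maximal elements of binary relations on compact or noncompact sets. SIAM J. Optim. **2**, 360–375 (1992)
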